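# Transfer Stabilization from One White-Noise Trajectory of Length Order √m

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much white-noise data is needed to stabilize a linear system with $n$ states and $m$ inputs when a similar system is known. The state is measured exactly. One number $\gamma$ bounds the Frobenius distance between the two systems, the stabilizability constants of both, and the sizes of the known input matrix, the initial state and the process noise. We show that a single trajectory of length $N\ge\mathrm{poly}(\gamma)\sqrt m$ yields, with high probability, a stabilizing linear controller with closed-loop $H_\infty$ gain at most $\mathrm{poly}(\gamma)\max\{1,\sqrt{m/N}\}$. Neither bound involves $n$, and no eigenvalue separation is required. For each fixed $\gamma$ above an absolute constant, both orders are worst-case optimal among linear controllers.

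## 1. Introduction

A controller is usually designed after an experiment has identified the plant. With $n$ states and $m$ inputs, identification takes at least $n+m$ samples, commonly generated by a persistently exciting input such as white noise [2]. A known similar system ought to shorten this wait. Mukesh and Chakraborty [1] pursue this idea by selecting, at each instant, a data-consistent model nearest to the similar system. Their model becomes exact when the data reach rank $n+m$, and they show by example that an earlier model can already give a stabilizing controller. This leaves open how early a stabilizing controller can be obtained, by any method.

Work on similar systems provides identification error bounds [3] and feasibility tests for stabilization [4], but does not determine this time. Certifying one state feedback for all data-consistent systems needs at least $n$ samples [5], or $\min\{n,m\}$ if the plant is known to be stabilizable [6]. Predetermined inputs that give a robust certificate for every controllable plant need $mn+1$ samples [7]. Shorter records suffice when the minimal dimension is small [8] or there are few unstable modes [9–11]. Among the latter results, the one for a single noisy trajectory [10] assumes distinct eigenvalues, probes the $m$ inputs one at a time, and depends logarithmically on $n$.

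In this article the data are one white-noise trajectory, which may be explosive. Under Assumption 1 below, with $\gamma$ fixed and sufficiently large, we prove the following:

(i) Order $\sqrt m$ samples suffice for stabilization, whatever $n$ is.

(ii) In the worst case, order $\sqrt m$ samples are necessary for finding a linear controller. When $n>m$, this holds even without noise.

(iii) Above this threshold, the best worst-case $H_\infty$ gain has order $\max\{1,\sqrt{m/N}\}$.

(iv) If the input may instead reuse a few random directions, a length independent of both $n$ and $m$ suffices.

The guarantees hold with high probability for each fixed plant, so they do not conflict with the certification bounds in [5–7].

Several ingredients have known origins. A square-root threshold is known for estimating signal strength in static regression [12, 13]. Our lower bound combines that phenomenon with the co-stabilization viewpoint of [14] and a gain-margin obstruction in the spirit of [15]. The design uses instrumental variables [16] and a data-based semidefinite program related to [17]. The main new step is Theorem 4, which extracts stable trajectories from a short, possibly explosive record. Least squares can be inconsistent on explosive records [18].

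## 2. Problem Setup

The symbols $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ denote the spectral, Frobenius and nuclear norms. For sequences, $\|f\|_1=\sum_t\|f_t\|$ and $(H*f)_t=\sum_{j=0}^tH_jf_{t-j}$.

### 2.1 True and similar system

The true system is
$$x_{t+1}=A_Tx_t+B_Tu_t+w_t,\qquad x_t\in\mathbb R^n,\quad u_t\in\mathbb R^m. \tag{1}$$
As in [1], a similar system $(A_S,B_S)$ is known from earlier data. Fix a known $\gamma\ge2$ and put $\rho=1-1/\gamma$.

**Definition 1.** A gain $K$ *$\gamma$-stabilizes* $(A,B)$ if $\|K\|\le\gamma$ and $\|(A+BK)^t\|\le\gamma\rho^t$ for all $t\ge0$.

**Assumption 1.**

1. $\|B_S\|\le\gamma$ and $\|[A_T\ B_T]-[A_S\ B_S]\|_F\le\gamma$.
2. A known $K_S$ $\gamma$-stabilizes $(A_S,B_S)$. Some unknown $K_T$ $\gamma$-stabilizes $(A_T,B_T)$.
3. $\mathbb E\,x_0x_0^\top\preceq\gamma^2I$ and $\mathbb E\|w_t\|^2\le\gamma^2$ for all $t$.

**Remark 1.** The gain $K_S$ need not stabilize (1), and systems between the two need not be stabilizable. The noise law is unknown and may be biased or correlated in time. The mismatch and noise bounds concern total size, so errors of fixed size in every entry make $\gamma$ grow with the dimension.

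### 2.2 Data

A *white-noise record of length $N$* consists of the exact states $x_0,\dots,x_N$ and the inputs
$$u_t=K_Sx_t+v_t,\qquad 0\le t<N. \tag{2}$$
Here the $v_t$ are i.i.d. $\mathcal N(0,I_m)$ and independent of $(x_0,w)$.

### 2.3 Problem formulation and main results

A *design rule* is a measurable, possibly randomized map from $(A_S,B_S,K_S,\gamma)$ and the record to a controller. The *gain* of a linear time-invariant (LTI) controller is the closed-loop $H_\infty$ norm from $w$ to $(x,u)$. It is infinite if the loop is not internally stable.

**Problem 1.** (a) How large must $N$ be for some rule to stabilize (1)? (b) What gain can be guaranteed for a given $N$?

**Theorem 1 (Sufficient length).** There is an absolute constant $C$ with the following property. Let Assumption 1 hold and let $N\ge\gamma^C\sqrt m$. With probability at least $1-1/\gamma$, Algorithm 1 returns from a white-noise record a stabilizing LTI controller of order $n$, with gain at most
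$$\gamma^C\max\{1,\sqrt{m/N}\}.$$

**Theorem 2 (Necessary length).** There are absolute constants $c>0$ and $\gamma_0$ such that the following hold for white-noise records, for all $\gamma\ge\gamma_0$ and $n,m,N\ge1$.

(i) Let $N\le c\sqrt m$. Every rule that returns a linear controller fails to stabilize some instance of Assumption 1 with probability at least $3/4$. The controller may be time-varying and have unlimited memory. If $n>m$, the instance can be chosen with $w=0$ and $x_0\sim\mathcal N(0,I)$.

(ii) Every rule that returns an LTI controller has gain at least $c\max\{1,\sqrt{m/N}\}$, with probability at least $3/4$, on some noise-free instance of Assumption 1.

Throughout, $a\lesssim b$ means $a\le\gamma^{c'}b$ for an absolute constant $c'$. Markov's inequality turns $\mathbb EY\lesssim b$ into $Y\lesssim b$ outside an event of probability $1/(100\gamma)$. The design uses integers $h,L,M$, chosen in this order. Implied exponents do not depend on an integer until it has been fixed as a power of $\gamma$.

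## 3. Discrepancy and Input Subspaces

The following example shows where $\sqrt m$ comes from.

**Example 1.** Let $x_{t+1}=2x_t+b^\top v_t+w_t$, with standard white noise $w$ and an unknown $b$ of norm comparable to one. Form $\hat b=M^{-1}\sum_{t<M}v_t(x_{t+1}-2x_t)$ with $M\ll m$. Its error has order $\sqrt{m/M}$, so it is a poor estimate.

It is nevertheless a useful input direction, because $b^\top\hat b$ is within order $M^{-1/2}$ of $\|b\|^2$. To use this direction, one must learn the number $b^\top\hat b$. An independent copy $\hat b'$ gives the estimate $\hat b'^\top\hat b$, with error of order $\|\hat b\|/\sqrt M\approx\sqrt m/M$. □

### 3.1 The discrepancy

Put $A_0=A_S+B_SK_S$, $A=A_T+B_TK_S$, $\Delta_A=A-A_0$ and $\Delta_B=B_T-B_S$. Simulate the similar system on the recorded excitation:
$$\eta_{t+1}=A_0\eta_t+B_Sv_t,\qquad\eta_0=x_0.$$
The *discrepancy* $\xi_t=x_t-\eta_t$ is then known. It satisfies $\xi_0=0$ and
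$$\xi_{t+1}=A\xi_t+e_t,\qquad e_t=(H*v)_t+w_t+\Delta_AA_0^tx_0, \tag{3}$$
where $H_0=\Delta_B$ and $H_j=\Delta_AA_0^{j-1}B_S$ for $j\ge1$. Assumption 1 gives $\|A\|\lesssim1$ and $\|H_j\|_F\lesssim\rho^j$.

**Lemma 1.** There is $\kappa\lesssim1$ such that every $f\in\ell_1$ has sequences $\psi=\psi[f]$ and $\nu=\nu[f]$, linear in $f$, with
$$\psi_0=0,\qquad\psi_{t+1}=A\psi_t+(H*\nu)_t+f_t,\qquad\|\psi\|_1+\|\nu\|_1\le\kappa\|f\|_1.$$
If $f_t=0$ for $t<t_0$, both sequences vanish for $t\le t_0$.

*Proof.* Run (1) from rest with $w=f$ and $u=K_Tx$. Take $\nu=(K_T-K_S)x$ and let $\psi$ be the discrepancy of this run. The bound follows from Definition 1. ∎

Although $\xi_t$ may grow exponentially, it stays near a subspace of bounded dimension.

**Lemma 2.** There is a deterministic subspace $\mathcal X\subseteq\mathbb R^n$ of dimension $d\lesssim1$ with $\sum_t\|P^\perp A^t\|\lesssim1$, where $P^\perp$ is the orthogonal projection onto $\mathcal X^\perp$.

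*Proof.* See Appendix. ∎

By (3) and Minkowski's inequality, uniformly in $t$,
$$\mathbb E\|e_t\|^2\lesssim1,\qquad\mathbb E\|P^\perp\xi_t\|^2\lesssim1. \tag{4}$$

**Lemma 3.** Let $g$ be a standard Gaussian vector, let $a=Sg\in\mathbb R^M$, and let $y_1,\dots,y_M$ be vectors affine in $g$. Then
$$\mathbb E\Big\|\sum_j(a_jy_j-\mathbb E\,a_jy_j)\Big\|^2\le2\|S\|^2\sum_j\mathbb E\|y_j\|^2.$$

*Proof.* See Appendix. ∎

### 3.2 A small set of input directions

Let $M\ge h^9$. Let $\mathbf X$ be the Hankel matrix with columns $(\xi_t;\dots;\xi_{t+h})$, $0\le t<M$. Let $\Omega\in\mathbb R^{M\times h^9}$ contain its leading right singular vectors, completed orthonormally if necessary. Put
$$U=[v_0\ \cdots\ v_{M-1}],\qquad\beta=\max\{1,\sqrt{m/M}\}.$$
Choose $V\in\mathbb R^{m\times p}$, where $p\le h^9$, such that
$$\operatorname{Im}V=\operatorname{Im}(U\Omega),\qquad V^\top V=\beta^2I_p. \tag{5}$$
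These $p$ directions can reproduce the effect of all $m$ inputs on the discrepancy.

**Theorem 3 (Input subspace).** One can fix $h\lesssim1$, depending only on $\gamma$, so that the following hold for each $M\ge h^9$ on an event $\mathcal G$ of probability at least $1-1/(2\gamma)$.

(i) $\sum_j\rho^{-j}\|H_jV\|_F^2\lesssim1$.

(ii) Some matrix $F$ with $\|F\|\lesssim1$ satisfies $\sum_j\|H_jVF-H_j\|\le1/(2\kappa)$.

The event depends only on $x_0$, $w$ and the $v_t$ with $t<M+h$.

*Proof.* With probability at least $1-2e^{-M/2}$, we have $\|U\|\le\sqrt m+2\sqrt M$ and, if $m\ge M$, $\sigma_{\min}(U)\ge\sqrt m-2\sqrt M$ [19]. Put $V_0=U\Omega/\sqrt M$. Then $V_0=VF_0$ with $\|F_0\|\le3$.

Since $\mathbb E\|H_jU\|_F^2=M\|H_j\|_F^2$, Markov's inequality gives
$$\sum_j\rho^{-j}\|H_jU\|_F^2\lesssim M. \tag{6}$$
If $m\ge16M$, then $V=V_0(V_0^\dagger V)$ with $\|V_0^\dagger V\|\le2$, and (6) proves (i). Otherwise $\|V\|\le4$ and (i) is immediate.

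For (ii), let $\mathbf H=[H_0;\dots;H_{h-1}]$, and let $\mathbf E$ have columns $(e_t;\dots;e_{t+h-1})$, $0\le t<M$. We have $\mathbb E\,v_te_{t+j}^\top=H_j^\top$. Apply Lemma 3 to each row of $\mathbf HU$, conditionally on $(x_0,w)$. With (4) and Markov's inequality, this gives
$$\|\mathbf HU\mathbf E^\top/M-\mathbf H\mathbf H^\top\|\lesssim\sqrt{h/M}\le h^{-4},\qquad\|\mathbf E\|\lesssim\sqrt{Mh}.$$

By (4), $\mathbf X$ is a matrix of rank at most $d(h+1)$ plus one of squared Frobenius norm $\lesssim Mh$. If $h^9\ge2d(h+1)$, it follows that
$$\|\mathbf X(I-\Omega\Omega^\top)\|\lesssim\sqrt M\,h^{-4}.$$
The same bound holds for $\mathbf E$, because $e_t=\xi_{t+1}-A\xi_t$. Using (6), the matrix $F_1=\Omega^\top\mathbf E^\top/\sqrt M$ therefore satisfies
$$\|F_1\|\lesssim\sqrt h,\qquad\|\mathbf HV_0F_1-\mathbf H\mathbf H^\top\|\lesssim h^{-4}.$$

Let $F_2=(\mathbf H\mathbf H^\top+h^{-4}I)^{-1}\mathbf H$. Then $\|F_2\|\le h^2$ and $\|\mathbf H\mathbf H^\top F_2-\mathbf H\|\le h^{-2}$. So $F=F_0F_1F_2$ has $\|F\|\lesssim h^{5/2}$ and $\|\mathbf HVF-\mathbf H\|\lesssim h^{-2}$. Using (i) for the terms $j\ge h$,
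$$\sum_j\|H_jVF-H_j\|\lesssim h^{-1}+h^{5/2}\rho^{h/2}.$$
Take $h$ to be a sufficiently large power of $\gamma$, rounded up. ∎

From now on $h$ is fixed, so $p\lesssim1$.

## 4. From Subspaces to Controllers

### 4.1 The compressed plant

Restrict the input to $v=Vq$, with $q\in\mathbb R^p$. Since $\|V\|=\beta$ can be large, we rescale the simulated state. Define the known matrices
$$R=\Big(\sum_{j\ge0}\rho^{-j}A_0^jB_SVV^\top B_S^\top(A_0^j)^\top\Big)^{1/2},\qquad A_1=R^\dagger A_0R,\qquad B_1=R^\dagger B_SV. \tag{7}$$
The identity $R^2=B_SVV^\top B_S^\top+\rho^{-1}A_0R^2A_0^\top$ implies
$$RA_1=A_0R,\qquad RB_1=B_SV,\qquad\|A_1\|\le\sqrt\rho,\qquad\|B_1\|\le1.$$

We seek a controller of the form
$$\theta_{t+1}=A_1\theta_t+B_1q_t,\qquad u_t=K_Sx_t+Vq_t,\qquad q_t=K\chi_t,\qquad\chi_t=(x_t-R\theta_t;\theta_t). \tag{8}$$
Before the loop $q=K\chi$ is closed, substitution in (1) gives $\chi_{t+1}=\Theta(\chi_t;q_t)+(w_t;0)$, where
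$$\Theta=[\mathcal A\ \ \mathcal B]=\left[\begin{array}{cc|c}A&\Delta_AR&\Delta_BV\\0&A_1&B_1\end{array}\right].$$
We call $\Theta$ the *compressed plant*. When $\theta_0=0$,
$$\Delta_AR\theta_t+\Delta_BVq_t=(HV*q)_t. \tag{9}$$

**Lemma 4.** On $\mathcal G$ the following hold.

(i) $\|R\|\lesssim\beta$ and $\|\Theta\|\lesssim1$.

(ii) Lemma 1 holds for $HV$ in place of $H$, with a constant $\lesssim1$.

(iii) The LQR problem for $\Theta$ with identity weights has a Riccati solution with $\|P_*\|\lesssim1$.

*Proof.* Statement (i) follows from (7), Theorem 3(i) and $\|\Delta_AR\|_F^2=\sum_j\rho^{-j}\|H_{j+1}V\|_F^2$.

For (ii), the map $g\mapsto f+(HVF-H)*\nu[g]$ is a contraction of $\ell_1$ with constant $1/2$. Its fixed point is linear in $f$, has norm at most $2\|f\|_1$, and does not start before $f$ does. The required pair is $(\psi[g],F\nu[g])$.

For (iii), an initial state $(\xi_0;\theta_0)$ acts on the first component as the forcing $f_t=\Delta_ARA_1^t\theta_0+\mathbf 1_{t=0}A\xi_0$. By (ii), some input achieves $\|\chi\|_1+\|q\|_1\lesssim\|\chi_0\|$. This bounds the optimal cost. ∎

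Let $K_*$ be the LQR gain. The Riccati equation gives
$$\|K_*\|\lesssim1,\qquad\|(\mathcal A+\mathcal BK_*)^k\|\lesssim\rho_*^k, \tag{10}$$
for a deterministic $\rho_*<1$ with $(1-\rho_*)^{-1}\lesssim1$.

For $1\le i\le p$, let $z_k^i=(\chi_k;q_k)$ be the noise-free trajectory with $\chi_0=0$, with $q_0$ the $i$th unit vector, and with $q_k=K_*\chi_k$ for $k\ge1$. Let $Z_*$ have the $pL$ columns $z_k^i$, $0\le k<L$. These trajectories are unknown. We next show that the data contain them approximately.

### 4.2 Data matrices for the compressed plant

Use the next $ML$ samples as $M$ blocks, starting at $t_j=M+h+(j-1)L$. Put $\Xi_k=[\xi_{t_1+k}\ \cdots\ \xi_{t_M+k}]$. For $q=(q_0,\dots,q_{L-1})\in\mathbb R^{pL}$, define
$$\alpha_j(q)=\sum_{l<L}v_{t_j+l}^\top Vq_l,\qquad\hat\chi_k(q)=\big(\Xi_k\alpha(q)/M;\ \theta_k(q)\big),$$
where $\theta_k(q)$ is the response of $(A_1,B_1)$ to $q$ from rest.

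The matrices $Z$ and $Z^+$ have corresponding columns of two kinds:

- *Correlation columns:* $(\hat\chi_k(q);q_k)$ in $Z$ and $\hat\chi_{k+1}(q)$ in $Z^+$, for $0\le k<L$ and every standard basis vector $q$ of $\mathbb R^{pL}$.
- *Raw columns:* $\tau(\xi_t;0;0)$ in $Z$ and $\tau(\xi_{t+1};0)$ in $Z^+$, for $t_1\le t<t_1+ML$, where $\tau=L^{-2}M^{-1/2}$.

The correlations may be exponentially large. The raw columns make it possible to cancel their large part.

**Theorem 4 (Stable trajectories in the record).** Let $L$ exceed a sufficiently large power of $\gamma$, and let $\beta/\sqrt M\le L^{-3}$. Conditionally on $\mathcal G$, the following hold with probability at least $1-1/(2\gamma)$.

(i) $\|Z^+-\Theta Z\|_F\lesssim L^{-3/2}$.

(ii) Some matrix $\Gamma$ satisfies $\|\Gamma\|_F\lesssim L^{1/2}$ and $\|Z\Gamma-Z_*\|_F\lesssim L^{-2}$.

*Proof.* Let $\mathcal F$ be generated by $x_0$, $w$ and the $v_t$ with $t<t_1$. Stack the excitations in the $M$ blocks into a vector $\mathbf v$. Given $\mathcal F$, this vector is standard Gaussian, while $V$ and $Z_*$ are fixed. Expectations below are conditional on $\mathcal G\in\mathcal F$, which at most doubles the bounds (4).

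(i) Consider a correlation column. By (3), the first component of $\hat\chi_{k+1}(q)$ equals $A$ times the first component of $\hat\chi_k(q)$, plus
$$M^{-1}\sum_j\alpha_j(q)e_{t_j+k}.$$
Given $\mathcal F$, this sum has mean $(HV*q)_k$, and $\alpha(q)$ has covariance $\beta^2I$. By (9) and Lemma 3, the corresponding column of $Z^+-\Theta Z$ has mean square $\lesssim\beta^2/M\le L^{-6}$. There are $pL^2$ such columns.

Each of the $ML$ raw columns has error $\tau(e_t;0)$. Hence $\mathbb E\|Z^+-\Theta Z\|_F^2\lesssim L^{-3}$.

(ii) Fix $i$ and write $z_k^i=(\psi_k;\theta_k;q_k)$. Let $\bar q$ be $q$ truncated to $k<L$.

*Step 1: a stable trajectory whose input nearly fits in one block.* The sequence $f=HV*(q-\bar q)$ vanishes before time $L$, and $\|f\|_1\lesssim\rho_*^L$. Using Lemma 1, put
$$\tilde\psi=\psi-\psi[f],\qquad\tilde\nu=V\bar q-\nu[f].$$
Then $\tilde\psi_{k+1}=A\tilde\psi_k+(H*\tilde\nu)_k$ holds exactly. Moreover, $\tilde\psi_k=\psi_k$ for $k\le L$, and
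$$\|\tilde\psi\|_1\lesssim1,\qquad\|\tilde\nu-V\bar q\|_1\le L^{-2}.$$

*Step 2: splitting the excitation.* Let column $j$ of $D$ be $\tilde\nu$, delayed to start at $t_j$ and cut off after the last block. Define $D_0$ in the same way from $V\bar q$. Its columns have disjoint supports, so $D_0^\top D_0=s^2I$, where $s=\beta\|\bar q\|$ and $1\le s\lesssim\beta$.

Young's inequality gives $\|D-D_0\|\le L^{-2}$. Thus the singular values of $D$ lie in $[s/2,2s]$. Put
$$\bar\alpha=D^\top\mathbf v,\qquad g=D^\dagger\mathbf v,\qquad\mathbf v^\circ=\mathbf v-Dg.$$
Given $\mathcal F$, the vector $\mathbf v^\circ$ is independent of $\bar\alpha$. Also $\mathbb E[g\bar\alpha^\top\mid\mathcal F]=I$, and $g$ has covariance at most $4s^{-2}I$.

Fix $k<L$. By linearity and causality of (3), $\Xi_k=S_k+\Xi_k^\circ$. Here $\Xi_k^\circ$ depends only on $\mathcal F$ and $\mathbf v^\circ$, and column $j$ of $S_k$ is
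$$\sum_{l\le j}g_l\,\tilde\psi_{k+(j-l)L}.$$
Given $\mathcal F$, each such column has mean square $\lesssim s^{-2}$, and its product with $\bar\alpha_j$ has mean $\psi_k$. Lemma 3 and (4) now give
$$\mathbb E\|S_k\bar\alpha/M-\psi_k\|^2\lesssim M^{-1},\qquad\mathbb E\|S_k\|_F^2\lesssim M,\qquad\mathbb E\|P^\perp\Xi_k^\circ\|_F^2\lesssim M. \tag{11}$$
All explosive growth therefore lies in $\Xi_k^\circ$, which is conditionally independent of $\bar\alpha$.

*Step 3: removing the growth.* Let $\Pi$ be the orthogonal projection of $\mathbb R^M$ onto the row space of $(I-P^\perp)\Xi_k^\circ$. Its rank is at most $d$. Put $a=(I-\Pi)\bar\alpha$. Then
$$\Xi_ka=S_k\bar\alpha-S_k\Pi\bar\alpha+P^\perp\Xi_k^\circ(I-\Pi)\bar\alpha.$$
By conditional independence, $\mathbb E\|\Pi\bar\alpha\|^2\lesssim\beta^2$, and the last term has mean square $\lesssim\beta^2M$. Using (11), and the Cauchy–Schwarz inequality for the middle term,
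$$\mathbb E\|\Xi_ka/M-\psi_k\|\lesssim\beta/\sqrt M\le L^{-3}. \tag{12}$$

Since $\alpha(\bar q)=D_0^\top\mathbf v$, we also have
$$\mathbb E\|a-\alpha(\bar q)\|^2\lesssim\beta^2+ML^{-4}\lesssim(M\tau)^2.$$
Combine the correlation columns of index $k$ with coefficients $\bar q$. Add the raw columns at the times $t_j+k$ with coefficients $(a-\alpha(\bar q))/(M\tau)$. The result is $(\Xi_ka/M;\theta_k;q_k)$, and the coefficient vector has mean square $\lesssim1$.

Let $\Gamma$ collect these $pL$ coefficient vectors. Then $\mathbb E\|\Gamma\|_F^2\lesssim L$, and (12) gives $\mathbb E\|Z\Gamma-Z_*\|_F\lesssim L^{-2}$. Markov's inequality completes both parts. ∎

### 4.3 Controller synthesis

Put $\varepsilon=L^{-1/2}$ and $J=\operatorname{diag}(0_{2n},I_p)$. Partition $W$ according to $(\chi;q)$ and solve
$$\begin{aligned}\min_{W\succeq0,\ \Sigma\succeq0}\ \operatorname{tr}W\quad\text{subject to}\quad&\operatorname{tr}\Sigma\le L^2,\\&\|W+J-Z\Sigma Z^\top\|_*\le\varepsilon,\\&\|W_{11}-Z^+\Sigma Z^{+\top}\|_*\le\varepsilon.\end{aligned} \tag{13}$$
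The feasible set is compact. From a minimizer, set
$$K=W_{21}(W_{11}+\varepsilon I)^{-1}. \tag{14}$$

**Lemma 5.** Suppose $\mathcal G$ and the conclusions of Theorem 4 hold, and $L$ exceeds a sufficiently large power of $\gamma$. Then (13) is feasible, and $\mathcal A_K=\mathcal A+\mathcal BK$ is Schur with
$$\|(\lambda I-\mathcal A_K)^{-1}\|\le\varepsilon^{-1/2}\qquad\text{for all }|\lambda|\ge1.$$

*Proof.* Let $W^*=\sum_i\sum_{k\ge1}z_k^iz_k^{i\top}$. Then $\operatorname{tr}W^*\lesssim1$ and $\Theta(W^*+J)\Theta^\top=W^*_{11}$. By (10), $\|W^*+J-Z_*Z_*^\top\|_*\lesssim\rho_*^{2L}$.

Theorem 4 gives $\|Z^+\Gamma-\Theta Z_*\|_F\lesssim L^{-1}$. At $(W,\Sigma)=(W^*,\Gamma\Gamma^\top)$, both nuclear norms in (13) are therefore $\lesssim L^{-1}$, and $\operatorname{tr}\Sigma\lesssim L$. This pair is feasible.

Now let $(W,\Sigma)$ be optimal, so that $\operatorname{tr}W\le\operatorname{tr}W^*$. The constraints and Theorem 4(i) give $\|Z\Sigma^{1/2}\|_F\lesssim1$ and $\|(Z^+-\Theta Z)\Sigma^{1/2}\|_F\lesssim\varepsilon$. Consequently
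$$\|\Theta W\Theta^\top+\mathcal B\mathcal B^\top-W_{11}\|_*\lesssim\varepsilon. \tag{15}$$

For $z=(\chi;q)$, the Riccati equation reads
$$\|z\|^2+(\Theta z)^\top P_*\Theta z-\chi^\top P_*\chi=(q-K_*\chi)^\top(I+\mathcal B^\top P_*\mathcal B)(q-K_*\chi).$$
Taking the trace of this identity against $W^*$ gives $\operatorname{tr}W^*=\operatorname{tr}\mathcal B^\top P_*\mathcal B$. Taking it against $W$ and using (15) then gives $\ell(K_*)\lesssim\varepsilon$, where
$$\ell(K')=\operatorname{tr}\big([-K'\ \ I]\,W\,[-K'\ \ I]^\top\big).$$

The gain (14) minimizes $\ell(K')+\varepsilon\|K'\|_F^2$. Comparison with $K_*$, which has $p\lesssim1$ rows, yields $\|K\|\lesssim1$ and $\ell(K)\lesssim\varepsilon$. Since $\Theta z=\mathcal A_K\chi+\mathcal B(q-K\chi)$, (15) becomes
$$\|\mathcal A_KW_{11}\mathcal A_K^\top+\mathcal B\mathcal B^\top-W_{11}\|\lesssim\sqrt\varepsilon. \tag{16}$$

Suppose that $\|y^*(\lambda I-\mathcal A_K)\|\le\sqrt\varepsilon$ for a complex unit vector $y$ and some $|\lambda|\ge1$. Then $|\lambda|\lesssim1$, and (16) gives
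$$(|\lambda|^2-1)\,y^*W_{11}y+\|y^*\mathcal B\|^2\lesssim\sqrt\varepsilon.$$
Hence $\|y^*\mathcal B\|\lesssim\varepsilon^{1/4}$, and so $\|y^*(\lambda I-\mathcal A-\mathcal BK_*)\|\lesssim\varepsilon^{1/4}$. By (10), the matrix $\lambda I-\mathcal A-\mathcal BK_*$ has an inverse of norm $\lesssim1$. This is a contradiction when $L$ is large. ∎

*Proof of Theorem 1.* Fix $L\lesssim1$ as required by Theorem 4 and Lemma 5, and take $M=\lfloor(N-h)/(L+1)\rfloor$. If $N\ge\gamma^C\sqrt m$ with $C$ large, then $N\lesssim M$ and
$$M\ge\max\{h^9,\ L^6,\ L^3\sqrt m\}.$$
In particular, $\beta/\sqrt M\le L^{-3}$.

With probability at least $1-1/\gamma$, the conclusions of Theorems 3 and 4 hold. The map $(x;\theta)\mapsto\chi$ is invertible, so Lemma 5 shows that (8) stabilizes (1). It also shows that the gain from $w$ to $(\chi,q)$ is $\lesssim1$. Finally, $\|R\|+\|V\|\lesssim\beta\lesssim\max\{1,\sqrt{m/N}\}$, which bounds the gain to $(x,u)$. ∎

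### 4.4 Excitation that reuses directions

**Corollary 1.** Under Assumption 1, there is a non-white random excitation $v$ in (2), drawn before the experiment and satisfying $\mathbb E\|v_t\|^2\le m$, for which $N\lesssim1$ samples yield a stabilizing LTI controller with probability at least $1-1/\gamma$.

*Proof.* Apply Theorem 3 with $h^9$ columns. Then $\Omega$ is square, so $V$ can be chosen from $U$ alone. From time $h^9+h$ on, use $v_t=Vv'_t$ with fresh standard white noise $v'_t\in\mathbb R^p$. Its power is $\beta^2p\le m$.

Conditionally on $\mathcal G$, the bounds (4) still hold by Theorem 3(i) and Lemma 2. Repeat Section 4.2 with $t_1=h^9+h$, with $(v',HV,I_p,1)$ in place of $(v,H,V,\beta)$, and with Lemma 4(ii) in place of Lemma 1. Then $L^6$ blocks suffice, and Lemma 5 applies unchanged. ∎

## 5. Necessary record length

### 5.1 Proof of Theorem 2(i)

We use the Turán–Nazarov inequality [20]. There is an absolute constant $C_0$ such that every trigonometric polynomial $P$ of degree at most $k$ and every set $E\subseteq[0,2\pi]$ of positive measure satisfy
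$$\sup|P|\le(C_0/|E|)^{2k}\sup_E|P|. \tag{17}$$

*The plants.* First let $n>m$. The state is $(a;y)\in\mathbb R\times\mathbb R^m$, and any further coordinates have zero dynamics. The similar system is $a_{t+1}=0$, $y_{t+1}=u_t$, with $K_S=0$. For a large absolute constant $\lambda$, the true system is
$$a_{t+1}=\lambda a_t+m^{-1/2}\big[b_1^\top(u_t-y_t/\lambda)+b_2^\top(u_t/\lambda-y_t)\big],\qquad y_{t+1}=u_t.$$
The two input filters have the same power spectrum, but only the first moves the unstable mode. Indeed, $\mu=a-m^{-1/2}(b_1/\lambda^2+b_2/\lambda)^\top y$ obeys
$$\mu_{t+1}=\lambda\mu_t+m^{-1/2}(1-\lambda^{-2})\,b_1^\top u_t. \tag{18}$$

Draw $\phi$ uniformly from $[\pi/6,\pi/3]$, and independently draw $\omega_1,\omega_2\sim\mathcal N(0,I_m)$. Set $b_1=\omega_1\sin\phi$ and $b_2=\omega_2\cos\phi$.

With probability at least $1-16/m\ge1-16c^2$, both $\|\omega_i\|^2/m$ lie in $[1/2,3/2]$. The least-norm feedback that sets $\mu_{t+1}=0$ then has bounded norm and brings the state to zero in two steps. These plants satisfy Assumption 1 with a constant $\gamma_0$ depending only on $\lambda$.

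*The data.* Put $u_{-1}=y_0$ and $U=[u_{-1}\ \cdots\ u_{N-1}]$. The vector of residuals $a_{t+1}-\lambda a_t$ equals $m^{-1/2}(D_1U^\top b_1+D_2U^\top b_2)$. Here $D_1,D_2\in\mathbb R^{N\times(N+1)}$ are bidiagonal, and $D_1D_1^\top=D_2D_2^\top\succ0$. Given $x_0$ and $U$, the record is thus equivalent to
$$r=G_1b_1+G_2b_2,\qquad G_i=m^{-1/2}(D_1D_1^\top)^{-1/2}D_iU^\top.$$

Each $G_i$ has i.i.d. $\mathcal N(0,1/m)$ entries, so
$$\mathbb E\|G_iG_i^\top-I\|_F^2=N(N+1)/m\le2c^2.$$
With probability at least $1-4c$, both squared norms are at most $c$. Fix such $x_0$ and $U$, taking $c\le1/4$. The matrix $Q=(G_1G_1^\top)^{-1/2}G_1$ has orthonormal rows, and $\|G_1-Q\|_F^2\le c$.

Given $\phi$ and $b_1$, the law of $r$ is $\mathcal N(G_1b_1,\cos^2\!\phi\,G_2G_2^\top)$. Moreover,
$$b_2=G_2^\dagger(r-G_1b_1)+\omega_2^\perp\cos\phi, \tag{19}$$
where $\omega_2^\perp=(I-G_2^\dagger G_2)\omega_2$ is independent of $(\phi,b_1,r)$.

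Replace the conditional law of $r$ by $\mathcal N(Qb_1,\cos^2\!\phi\,I)$, and keep (19). The Kullback–Leibler divergence of the original joint law from the new one is
$$\tfrac12\big[\operatorname{tr}(G_2G_2^\top-I)-\log\det(G_2G_2^\top)\big]+\tfrac12\|G_1-Q\|_F^2\,\mathbb E\tan^2\phi\ \le\ 2c.$$
By Pinsker's inequality, the probability of stabilization changes by at most $\sqrt c$.

*A curve of plants with the same record.* Under the new law, $r=Q\omega_1\sin\phi+\omega_3\cos\phi$ with an independent $\omega_3\sim\mathcal N(0,I_N)$. Put
$$r'=Q\omega_1\cos\phi-\omega_3\sin\phi,\qquad\omega_1^\perp=(I-Q^\top Q)\omega_1.$$
The law of $(r,r',\omega_1^\perp,\omega_2^\perp)$ does not depend on $\phi$. Condition on these vectors and on the rule's randomness. The controller is now fixed, $\phi$ is still uniform, and
$$b_1(\phi)=\sin\phi\,\big[Q^\top(r\sin\phi+r'\cos\phi)+\omega_1^\perp\big].$$
By (19), both $b_1$ and $b_2$ are trigonometric polynomials of degree at most two. Extend them to all $\phi$, and note that $b_1(0)=0$.

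*The controller stabilizes little of this curve.* Write it as $u_t=\sum_{j\le t}K_{t,j}x_j$, and run it from $(a;y)=(1;0)$. By induction, $\|x_t(\phi)\|^2$ is a trigonometric polynomial of degree at most $4t$. By (18), its value at $\phi=0$ is at least $c_1\lambda^{2t}$, with $c_1>0$ independent of $t$.

Let $E$ be the set of angles at which $x_t\to0$, and suppose $|E|>0$. For all large $t$, we have $\|x_t\|\le1$ on a set of measure at least $|E|/2$. Then (17) gives
$$c_1\lambda^{2t}\le(2C_0/|E|)^{8t}.$$
Letting $t\to\infty$ yields $|E|\le2C_0\lambda^{-1/4}$.

The overall probability of stabilization is therefore at most $4c+\sqrt c+4C_0\lambda^{-1/4}$. Choose $\lambda$ large and $c$ small, so that this is below $(1-16c^2)/4$. Some plant satisfying Assumption 1 is then stabilized with probability at most $1/4$.

For arbitrary $n$, use the zero similar system and the plant
$$a_{t+1}=\lambda a_t+m^{-1/2}b_1^\top u_t+w_t,$$
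with $w_t$ i.i.d. $\mathcal N(0,\cos^2\phi)$. The residual vector has conditional law $\mathcal N(G_1b_1,\cos^2\!\phi\,I)$, where $G_1=m^{-1/2}[u_0\ \cdots\ u_{N-1}]^\top$. The same argument applies with $y$ and $b_2$ omitted. ∎

**Remark 2.** The mismatch in the noise-free construction can be made small. Add an input $u^{(0)}$ that has no effect on the true system. Let the similar system have $a_{t+1}=\lambda a_t+\delta u_t^{(0)}$, with feedback $u^{(0)}=-\lambda a/\delta$, and multiply $b_1,b_2$ by $\delta\in(0,1]$. The distance becomes $O(\delta)$, Assumption 1 holds with $\gamma=O(1/\delta)$, and the proof is unchanged.

### 5.2 Proof of Theorem 2(ii)

Every gain is at least one, so let $N<m$. Take the zero similar system, $K_S=0$ and $x_0=0$. Let $a_{t+1}=2a_t+b^\top u_t$, with $b$ uniform on the unit sphere. The other coordinates have zero dynamics.

The record reveals only the projection of $b$ onto the span of the $N$ inputs. The remaining component is conditionally isotropic. Hence every unit vector $e$ chosen by the rule satisfies
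$$\mathbb E(b^\top e)^2\le(N+1)/m.$$

Let $k(\zeta)$ be the controller's transfer function from $a$ to $u$. If $k\equiv0$, the loop is unstable. Otherwise, let $e$ be the direction of its leading Laurent coefficient at $\zeta=2$.

A disturbance on $a$ reaches $a$ and $u$ through $T_a=(\zeta-2-b^\top k)^{-1}$ and $T_u=kT_a$. These satisfy $(\zeta-2)T_a-b^\top T_u=1$. In a stable loop both are analytic at $2$, so $b^\top T_u(2)=-1$. Since $T_u(2)$ is parallel to $e$, the maximum principle gives
$$\|T_u\|_\infty\ge\|T_u(2)\|=1/|b^\top e|.$$
By Markov's inequality, the right side is at least $\sqrt{m/(8N)}$ with probability at least $3/4$. The same then holds for some fixed $b$. ∎

**Remark 3.** In this family, every estimator has $\mathbb E\|\hat b-b\|^2\ge1-N/m$. For large $m$, Theorem 1 therefore stabilizes the plant while the error in $b$ is still almost as large as before the experiment.

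## 6. Numerical implementation

**Algorithm 1.** *Transfer stabilization from a white-noise record*

1. **Input:** $(A_S,B_S,K_S)$, the bound $\gamma$ and the record.
2. Take $h$ and $L$ as in the proofs above, and set $M=\lfloor(N-h)/(L+1)\rfloor$.
3. Simulate the similar system and form the discrepancy $\xi$.
4. Compute $V$ from (5), and $R,A_1,B_1$ from (7).
5. Form $Z$ and $Z^+$ as in Section 4.2.
6. Solve (13), reporting failure if it is infeasible. Compute $K$ from (14).
7. **Output:** the controller (8).

Step 4 needs singular value decompositions and one Lyapunov equation of order $n$. Step 6 is a semidefinite program whose main variables have orders $2n+p$ and $pL^2+ML$. All sizes are polynomial in $n,m,N$ and $\gamma$. The objects $\mathcal X$, $F$, $K_*$ and $\Gamma$ occur only in the proofs.

**Remark 4.** The exponent $C$ produced by the proof is large and has not been optimized. The analysis assumes exact arithmetic. If $K_S$ does not stabilize the plant, the state may grow exponentially during the experiment.

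## 7. Conclusion and future works

Under Assumption 1, with $\gamma$ fixed and sufficiently large, the worst-case white-noise record length for finding a stabilizing linear controller has order $\sqrt m$. A gain bounded independently of dimension takes order $m$ samples, and exact identification takes at least $n+m$.

The optimal dependence on $\gamma$ and the effect of measurement noise remain open. In addition, the lower bound uses a neighbourhood of the similar system that contains unstabilizable plants. We do not know whether uniform stabilizability of the whole neighbourhood, a quantitative counterpart of the controllability assumption in [1], removes the factor $\sqrt m$.

## A. Appendix

### A.1 Proof of Lemma 2

The matrix $P=\sum_t(A_0^t)^\top A_0^t$ satisfies $I\preceq P\preceq\gamma^3I$ and $A_0^\top PA_0=P-I$. Changing coordinates by $P^{1/2}$ costs a factor $\lesssim1$. We may therefore assume $\|A_0\|\le1-4\sigma$, where $\sigma=1/(8\gamma^3)$.

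Choose a positive integer $k\lesssim1$ with $k\ge\|\Delta_A\|_F^2/\sigma^2$. If $n\le k$, take $\mathcal X=\mathbb R^n$. Otherwise, truncate the singular value decomposition of $\Delta_A$ to write
$$A=A'+YG,\qquad\|A'\|\le1-3\sigma,$$
where $Y$ has $k$ orthonormal columns and $\|G\|\lesssim1$.

By the inequalities of Weyl and Ky Fan, the $k$ largest eigenvalue moduli of $A$ sum to at most
$$k(1-4\sigma)+\sqrt k\,\|\Delta_A\|_F\le k(1-3\sigma).$$
So fewer than $k$ eigenvalues have modulus above $1-3\sigma$. Let $\mathcal X_0$ be their real generalized eigenspace, and let the columns of $Q$ be an orthonormal basis of $\mathcal X_0^\perp$. Then $\bar A=Q^\top AQ$ has spectral radius at most $1-3\sigma$, and $Q^\top A^t=\bar A^tQ^\top$.

Put $\bar A'=Q^\top A'Q$. On the disk $|s|\le1+2\sigma$ we have $\|(I-s\bar A')^{-1}\|\le1/\sigma$. Hence
$$\Phi(s)=I_k-sGQ(I-s\bar A')^{-1}Q^\top Y$$
is analytic there, with $\|\Phi\|\le\mu$ for some $2\le\mu\lesssim1$. Its determinant equals $\det(I-s\bar A)/\det(I-s\bar A')$. This has no zero in the disk and equals one at $s=0$.

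Apply Harnack's inequality to the nonnegative harmonic function $k\log\mu-\log|\det\Phi|$. It gives $|\det\Phi|\ge\mu^{-3k/\sigma}$ on $|s|\le1+\sigma$. Since $\|\Phi^{-1}\|\le\mu^{k-1}/|\det\Phi|$, the Woodbury identity yields $\|(I-s\bar A)^{-1}\|\le e^b$ on that disk, with $b\lesssim1$. By Cauchy's estimate, there is an integer $t_0\lesssim1$ such that
$$\|\bar A^t\|\le e^b(1+\sigma)^{-t}\le(1+\sigma)^{t_0-t}.$$

Define
$$\mathcal X=\mathcal X_0+\sum_{j<t_0}\operatorname{Im}(A'^jY).$$
Its dimension is at most $k(t_0+1)\lesssim1$. For $t\le t_0$, the difference $A^t-A'^t=\sum_{j<t}A'^jYGA^{t-1-j}$ has range in $\mathcal X$, so $\|P^\perp A^t\|\le1$. For $t>t_0$, we have $\|P^\perp A^t\|\le\|\bar A^t\|$. The sum over $t$ is at most $t_0+1+1/\sigma\lesssim1$. ∎

### A.2 Proof of Lemma 3

It suffices to treat one coordinate of the $y_j$. Write the vector of these coordinates as $Gg+y^0$. Then
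$$\sum_ja_jy_j=g^\top S^\top Gg+g^\top S^\top y^0.$$
The two terms are uncorrelated. Their variances are at most $2\|S\|^2\|G\|_F^2$ and $\|S\|^2\|y^0\|^2$. Summing over coordinates proves the lemma. ∎
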